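# The Price of Dynamic Programming in Transfer Learning with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer methods for Markov decision processes (MDPs) typically combine a few target samples with side information about the source–target shift, and then solve an estimated Bellman equation. Without side information this approach is minimax optimal. We show that with side information it can need more samples than necessary by a factor equal to the dimension $d$ of the feasible set, and that this factor is tight up to a logarithm. For every convex side information and every robustness radius, constrained maximum likelihood with $\tilde O(dn)$ samples matches, up to a constant, the accuracy of any learner with $n$ samples. Conversely, the factor $d$ is unavoidable for local Bellman backups that are built either without the reward or separately for each state–action pair. This holds for distance, density-ratio, moment and parametric side information. There are problems in which one sample per pair yields an $\varepsilon$-optimal policy, while all such methods need $\Omega((1-\gamma)^{-3}\varepsilon^{-2})$ samples, the rate without side information. The separation persists for estimated models and uncertainty sets of arbitrary shape, even when only one transition is uncertain.

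## 1 Introduction

Transfer reinforcement learning (RL) uses a known source environment to reduce the data needed in a related target environment. The source helps only if something is known about how the two differ. Awad, Ahmed, Wang and Atia [AAWA26] express this knowledge as *side information*: a bound on a distance, on feature moments or on a density ratio, or a low-dimensional parametrization. Their Information-Based Estimator (IBE) maximizes the target likelihood under these constraints, and a policy is then computed by robust or ordinary value iteration. They bound the error of this policy by the total variation error of the estimate. For a model with $d_0$ free parameters they obtain a gap proportional to $\sqrt{d_0/n}$.

Such bounds do not say whether the method extracts all that the side information offers. There is good reason to expect that it does. Without side information, planning in the maximum likelihood model is minimax optimal up to logarithms [AMK13, AKY20, SLW+23]. If IBE were wasteful, one would expect a better estimator, a better uncertainty set or a value-aware backup to repair it.

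In this work, we show that IBE can be very wasteful and that none of these changes repairs it. The loss is caused by the way dynamic programming divides the problem. Write $H=1/(1-\gamma)$. Our main contributions are:

1. We prove a finite-sample guarantee for IBE under every convex side information of dimension $d$. If any learner reaches accuracy $\varepsilon$ with $n$ samples per pair, then IBE reaches $6\varepsilon$ with $\tilde O(dn)$ (Theorem 1).
2. We prove that the factor $d$ is necessary for a broad class of Bellman methods, under each of the four forms of side information. These methods can need $\Omega(H^3/\varepsilon^2)$ samples where one sample suffices (Theorem 2).
3. We extend the lower bound to models and uncertainty sets of arbitrary shape that are estimated without the reward. With a single uncertain transition, the separation is $H/\varepsilon$ against $H^3/\varepsilon^2$ (Theorem 3).
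4. We show that at equal sample sizes the error of every such model can exceed the optimum by a factor of order $\sqrt d$, which matches the guarantee for IBE up to a logarithm (Theorem 4).

## 2 Preliminaries and Problem Setup

**MDP.** There are $S$ states, each with a finite action set, and $\mathcal Z$ is the set of state–action pairs. A kernel $\mathsf P$ has one *row* $\mathsf P^{s,a}\in\Delta(\mathcal S)$ for each pair. Rewards are functions $r:\mathcal Z\to[0,1]$, and $\gamma\in(0,1)$ is the discount factor.

**Robust MDP.** For a radius $R\ge0$, put
$$\sigma^{s,a}_{\mathsf P}(V)=\min\{q\cdot V:\ q\in\Delta(\mathcal S),\ \|q-\mathsf P^{s,a}\|_{\rm TV}\le R\}.$$
The value $V^\pi_{\mathsf P,r}$ of a deterministic policy solves $V(s)=r(s,\pi(s))+\gamma\sigma_{\mathsf P}^{s,\pi(s)}(V)$. The optimal value $V^\star_{\mathsf P,r}$ solves the same equation with a maximum over actions, and every greedy policy attains it [Iye05, NE05]. The non-robust case is $R=0$.

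**Problem setup.** Side information is a known compact set $\mathcal C$ of kernels that contains the source $\mathsf P_{\rm s}$ and the unknown target $\mathsf P$. A row is *known* if all kernels in $\mathcal C$ agree on it, and *uncertain* otherwise. The dimension of a convex $\mathcal C$ is that of its affine hull. Following [AAWA26], we consider four forms of constraint on a row $q$, with constants that may depend on the pair.

- *Distance:* $\|q-\mathsf P_{\rm s}^{s,a}\|_{\rm TV}\le\rho$. This is also a Wasserstein ball for the discrete metric.
- *Density:* $q\le B\,\mathsf P_{\rm s}^{s,a}$, with a scalar or elementwise cap $B$.
- *Moment:* $|\phi_k\cdot(q-\mathsf P_{\rm s}^{s,a})|\le\beta_k$ for given features $\phi_k$.
- *Low-dimensional structure (LDS):* $q$ lies in a softmax family with a bounded set of free parameters.

A *learner* knows $\mathcal C$, $\mathsf P_{\rm s}$ and $r$, and receives $n$ independent samples from every row of $\mathsf P$. All sample sizes below are per pair. The learner may be randomized, and it returns a vector $\widehat V$ and a deterministic policy $\widehat\pi$. As in [AAWA26], its *training error* is $\|\widehat V-V^\star_{\mathsf P,r}\|_\infty$ and its *evaluation error* is $\|V^{\widehat\pi}_{\mathsf P,r}-V^\star_{\mathsf P,r}\|_\infty$.

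A learner is **$\varepsilon$-accurate** if, for each $\mathsf P\in\mathcal C$ and each $r$, both errors are at most $\varepsilon$ with probability at least $0.99$. It is **$\varepsilon$-optimal** if this is required of the evaluation error only. The reward is fixed before the data are drawn, so no guarantee is demanded for all rewards simultaneously.

## 3 Main Approach

We compare restricted methods with the best learner for the same side information.

**IBE.** This method takes a maximizer $\widehat{\mathsf P}$ of the likelihood over $\mathcal C$. It returns $V^\star_{\widehat{\mathsf P},r}$ and a policy that is optimal for $\widehat{\mathsf P}$.

Our lower bounds concern two much larger classes, which we define for $R=0$.

**Decoupled Bellman methods.** A *Bellman method* builds a backup $T^{s,a}:\mathbb R^{\mathcal S}\to\mathbb R$ for each pair, with the following properties.

- (B1) $T^{s,a}$ is monotone, and $T^{s,a}(V+c)=T^{s,a}(V)+c$ for constants $c$.
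- (B2) $T^{s,a}(V)$ depends on $V$ only through $\min V$, $\max V$ and the values at the *successors* of $(s,a)$. These are the states in the support of the source row or sampled from $(s,a)$.
- (B3) On known rows, $T^{s,a}(V)=\mathsf P^{s,a}\cdot V$.

It returns the unique solution of $\widehat V(s)=\max_a\{r(s,a)+\gamma T^{s,a}(\widehat V)\}$ and a greedy policy. The method is *reward-blind* if its backups do not depend on $r$; they may then use all the samples. It is *row-wise* if $T^{s,a}$ uses only the samples from $(s,a)$; it may then depend on $r$. It is **decoupled** if it is reward-blind or row-wise. In both cases the backups may use $\mathcal C$, $\mathsf P_{\rm s}$ and a shared random seed.

The class contains planning with any such kernel estimate supported on the successors. It also contains robust or optimistic planning over total variation or Kullback–Leibler balls around the estimated rows, with data-dependent radii, and monotone backups tuned to the current value function.

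**Model-based pipelines.** A *pipeline* uses all the samples, but not $r$, to produce nonempty compact sets $\mathcal U^{s,a}\subseteq\Delta(\mathcal S)$. It returns the robust-optimal value and policy for these sets. The only restriction is that known deterministic transitions are kept. Otherwise the sets may have any shape and support, and they need not meet $\mathcal C$.

IBE is a pipeline. It is also a decoupled Bellman method whenever its estimate is supported on the successors, as it is in Theorem 2.

### 3.1 Two sources of loss

**Pooling.** Suppose that many rows are each shifted slightly. The side information already keeps the effect of a row on its own state below $\varepsilon$, but the effects accumulate over the horizon. Their total is one number, which can be estimated by pooling all the samples. A decoupled backup faces a conflict. It must react strongly to noisy data to get the total right, and weakly to get its own state right.

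**Decoding.** Suppose that some transitions reveal a coded copy of the shift in others. A fixed reward correlates with only a few codewords, so a learner who knows the reward needs to test only those. A model built without the reward must in effect decode the shift.

## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 IBE against the best learner

**Theorem 1 (Competitive guarantee).** *Let $\mathcal C$ be compact and convex of dimension $d\ge1$, and let $R\ge0$. Suppose that some learner is $\varepsilon$-accurate with $n$ samples. For $m\ge1$ and $\delta\in(0,1)$, put*
$$\Lambda=2d\log(m|\mathcal Z|+1)+2\log(1/\delta)+3,\qquad k=\Big\lceil4\sqrt{n\Lambda/m}\Big\rceil .$$
*Assume $6k\varepsilon\le1$. Then for each $\mathsf P\in\mathcal C$, with probability at least $1-\delta$, IBE with $m$ samples has training error at most $2k\varepsilon$ and evaluation error at most $6k\varepsilon$, for all rewards simultaneously.*

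The set $\mathcal C$ may couple different rows, and the target may lie on its boundary. IBE does not need to know $n$ or $\varepsilon$. Its error is $\tilde O\big(\varepsilon(1+\sqrt{dn/m})\big)$, with no additional dependence on the horizon.

**Remark 1.** The case $k=1$ also covers LDS. Let $\mathcal C=\{\mathsf P_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ compact and convex. Suppose that the supports are fixed and the log-probabilities are $(G/\operatorname{diam}\Theta)$-Lipschitz in $\theta$, where $G\ge1$. It then suffices to add $2d\log G$ to $\Lambda$.

### 4.2 Decoupled Bellman methods

**Theorem 2 (No gain from side information).** *Let $\kappa\ge1$, $K=160\kappa$, $H\ge4K$, $0<\varepsilon\le4H/K^2$ and $d\ge2$. For each of the four forms of side information, there is a problem with $R=0$, $7d+1$ states and $d$ uncertain rows in which:*

1. *some learner is $\varepsilon$-accurate with $\big\lceil1200KH^3/(d\varepsilon^2)\big\rceil$ samples;*
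2. *every $\kappa\varepsilon$-optimal decoupled Bellman method needs at least $H^3/(18K^4\varepsilon^2)$ samples.*

*For row-wise methods, part 2 holds for a single reward that is known in advance. The Moment problem has dimension $d$, and the LDS problem has $d$ free parameters.*

For $d\ge1200KH^3/\varepsilon^2$, one sample per pair suffices. The lower bound does not decrease with $d$. For fixed $\kappa$ it equals, up to logarithms, the number of samples that suffices for *every* MDP without side information [LWCC24].

**Remark 2.** Limited pooling does not help much. If the pairs are partitioned into fixed groups of size at most $g$, and each backup may use the reward and all the samples of its group, the lower bound is only divided by $g$.

### 4.3 Models of arbitrary shape

One might try to escape Theorem 2 by dropping (B2) and (B3), so that the model can contain artificial transitions. This does not remove the separation.

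**Theorem 3 (Pipelines).** *For each $\kappa\ge1$ there are constants $c,C>0$, depending only on $\kappa$, such that the following hold for $R=0$ and all $S\ge C$.*

*(a) Let $H\ge2$ and $0<\varepsilon\le cH$. There is a Moment problem with $S$ states and one uncertain row in which some learner is $\varepsilon$-accurate with $\lceil CH/\varepsilon\rceil$ samples, while every $\kappa\varepsilon$-optimal pipeline needs*
$$n\ \ge\ c\,\min\{SH/\varepsilon,\ H^3/\varepsilon^2\}.$$

*(b) Let $H\ge C$. There are a Distance problem and a Density problem with a scalar cap, each with $S$ states, and an $\varepsilon$ of order $H/\sqrt S$, with the following property. Some learner is $\varepsilon$-optimal with at most $C$ samples, while every $\kappa\varepsilon$-optimal pipeline needs $n\ge c\sqrt S/\log S$.*

Part (a) has only one uncertain row, so pooling across rows plays no part in it. The next result compares errors instead of sample sizes.

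**Theorem 4 (Error at a given sample size).** *Let $d\ge4$ and $H\ge\sqrt d$. There is a Moment problem of dimension $d$, with $R=0$, in which some learner is $(2/\sqrt n)$-accurate with $n$ samples for every $n$, while no pipeline is $(1/50)$-optimal with $m\le d/4$ samples.*

For $m=\lfloor d/4\rfloor$ and every $n\le m$, the ratio of the two errors is at least a constant times $\sqrt{dn/m}$. No pipeline therefore improves on the trade-off in Theorem 1, apart from the logarithm.

**Corollary 5 (The price is the dimension).** *Let the side information be convex of dimension $d$, and let some learner be $\varepsilon$-accurate with $n$ samples, where $\varepsilon\le1/6$. Then IBE is $6\varepsilon$-accurate with $O(dn\log(2dn|\mathcal Z|))$ samples. For each fixed $\kappa\ge1$ and all large $d$, there are such problems, of dimension at most $d$, in which every $\kappa\varepsilon$-optimal decoupled Bellman method needs $\Omega(dn)$ samples. The same holds for pipelines.*

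## 5 Related Work

**Model-based RL.** With a generative model, the minimax sample size per pair is $\tilde\Theta(H^3/\varepsilon^2)$, and plug-in planning attains it [AMK13, AKY20, LWCC24]. Zurek and Chen [ZC26] determine it up to constants, and Shi et al. [SLW+23] treat the robust case. These results do not constrain the kernel. We show that the optimality of plug-in planning does not survive convex constraints.

**Transfer with prior knowledge.** Feng, Yin and Yang [FYY19] and Qu et al. [QSP+24] study targets close to a source in total variation, and give instances in which the source helps no learner. Shen et al. [SKA+23] and Awad et al. [AAWA26] bound the error of plug-in planning under structural assumptions. In our instances, by contrast, the side information is very useful and whole classes of methods fail to use it.

**Decision-aware learning.** Models and uncertainty sets can be tuned to the value function [FBN17, PR19]. Dann, Mansour and Mohri [DMM26] separate maximum likelihood from metric-aware simulator learning. For well-specified models of fixed dimension, estimating first is asymptotically preferable [ELZZ23]. Our lower bounds hold in well-specified tabular models and apply to every estimator in the two classes. Theorem 2 also covers value-aware backups.

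**Plug-in estimation.** Several of our ideas come from statistics. Bickel and Ritov [BR03] ask when one estimate can serve many functionals. Acharya et al. [ADOS17] analyze a likelihood plug-in against the best estimator, as Theorem 1 does. Han [Han21] proves a logarithmic penalty for plug-in estimation of symmetric properties by pairing each distribution with a tailored loss; we likewise pair kernels with rewards. The conflict in Theorem 2 is related to trade-offs between local and global risk [CLZ07]. Theorem 4 is modeled on the known-marginal example of Robins and Ritov [RR97]. Our fast learners use affine estimators in the spirit of [DL91].

## 6 Conclusion

Under convex side information, decoupled Bellman methods and model-based pipelines lose a factor of the dimension in the worst case, and IBE loses no more than this up to a logarithm. A better worst-case guarantee requires leaving both classes, for example by using the reward to pool samples across pairs.

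The lower bounds are worst-case constructions at $R=0$, and our fast learners are specific to them. We do not know whether the logarithm in Theorem 1 is necessary, or whether the exponent in Theorem 3(b) is sharp.

## References

- [AAWA26] A. S. Awad, S. Ahmed, Y. Wang, G. K. Atia. Robust transfer learning with side information. arXiv:2603.07921, 2026.
- [ADOS17] J. Acharya, H. Das, A. Orlitsky, A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. ICML, 2017.
- [AKY20] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- [AMK13] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
- [BC91] A. R. Barron, T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.
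- [BK99] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- [BR03] P. J. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31, 2003.
- [CLZ07] T. T. Cai, M. G. Low, L. H. Zhao. Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13, 2007.
- [DL91] D. L. Donoho, R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.* 19, 1991.
- [DMM26] C. Dann, Y. Mansour, M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.
- [ELZZ23] A. N. Elmachtoub, H. Lam, H. Zhang, Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation. arXiv:2304.06833, 2023.
- [FBN17] A. Farahmand, A. Barreto, D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
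- [FYY19] F. Feng, W. Yin, L. F. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.
- [Han21] Y. Han. On the high accuracy limitation of adaptive property estimation. arXiv:2008.11964, 2021.
- [Iye05] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30, 2005.
- [LWCC24] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.* 72, 2024.
- [NE05] A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53, 2005.
- [PR19] M. Petrik, R. H. Russel. Beyond confidence regions: tight Bayesian ambiguity sets for robust MDPs. NeurIPS, 2019.
- [QSP+24] C. Qu, L. Shi, K. Panaganti, P. You, A. Wierman. Hybrid transfer reinforcement learning: provable sample efficiency from shifted-dynamics data. arXiv:2411.03810, 2024.
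- [RR97] J. M. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 1997.
- [SKA+23] J. Shen, K. Kuwaranancharoen, R. Ayoub, P. Mercati, S. Sundaram. On the benefits of leveraging structural information in planning over the learned model. arXiv:2303.08856, 2023.
- [SLW+23] L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. NeurIPS, 2023.
- [ZC26] M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A Definitions

Throughout, $\mu=1-\gamma=1/H$. We have $\|p-q\|_{\rm TV}=\frac12\|p-q\|_1$ and $|(p-q)\cdot V|\le\|p-q\|_{\rm TV}(\max V-\min V)$.

The **Hellinger distance** between kernels is the metric given by
$$\mathsf h^2(\mathsf P,\mathsf Q)=\tfrac12\sum_{z\in\mathcal Z}\sum_{s'}\Big(\sqrt{\mathsf P^z(s')}-\sqrt{\mathsf Q^z(s')}\Big)^2 .$$
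Each row contributes at most its total variation distance. With $n$ samples per row, the laws of the data satisfy
$$\|\mathbb P_{\mathsf P}-\mathbb P_{\mathsf Q}\|_{\rm TV}^2\le2n\,\mathsf h^2(\mathsf P,\mathsf Q).\tag{1}$$

For vectors of length $D$, the **normalized inner product** is $\langle u,w\rangle=u\cdot w/D$.

Let $\xi$ be a uniform sign vector. Since $\mathbb E(z\cdot\xi)^4\le3\|z\|_2^4$, the Paley–Zygmund inequality gives $\mathbb P(|z\cdot\xi|>\|z\|_2/2)\ge3/16$ for $z\ne0$. Hence, for random $z$ independent of $\xi$,
$$\mathbb P(\|z\|_2>2\zeta)\le\tfrac{16}3\,\mathbb P(|z\cdot\xi|>\zeta).\tag{2}$$

## B Proofs

### B.1 Proof of Theorem 1

The following lemma combines the root-likelihood inequality [BC91] with a volume argument [BK99].

**Lemma 6.** *With probability at least $1-\delta$, $m\,\mathsf h^2(\widehat{\mathsf P},\mathsf P)\le\Lambda$.*

*Proof.* Let $\mathcal L(\mathsf Q)$ be the likelihood ratio of $\mathsf Q$ to $\mathsf P$. Then $\mathbb E\sqrt{\mathcal L(\mathsf Q)}\le\exp(-m\mathsf h^2(\mathsf Q,\mathsf P))$. Let $\Pi$ be the uniform distribution on $\mathcal C$. By Markov's inequality, with probability at least $1-\delta$,
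$$\int\sqrt{\mathcal L(\mathsf Q)}\,\exp\big(m\mathsf h^2(\mathsf Q,\mathsf P)\big)\,d\Pi(\mathsf Q)\le1/\delta .$$
Put $t=1/(m|\mathcal Z|+1)$. The set $(1-t)\widehat{\mathsf P}+t\mathcal C$ lies in $\mathcal C$ and has measure $t^d$. Each $\mathsf Q$ in it satisfies $\mathsf Q\ge(1-t)\widehat{\mathsf P}$ entrywise. Since $\mathcal L(\widehat{\mathsf P})\ge1$, this gives $\mathcal L(\mathsf Q)\ge(1-t)^{m|\mathcal Z|}\ge1/e$. It also gives $m\mathsf h^2(\mathsf Q,\widehat{\mathsf P})\le m|\mathcal Z|t\le1$, and hence $m\mathsf h^2(\mathsf Q,\mathsf P)\ge\frac m2\mathsf h^2(\widehat{\mathsf P},\mathsf P)-1$. Thus
$$t^d\exp\big(\tfrac m2\mathsf h^2(\widehat{\mathsf P},\mathsf P)-\tfrac32\big)\le1/\delta ,$$
which is the claim. ∎

For Remark 1, take $\Pi$ uniform on $\Theta$ and shrink $\Theta$ toward the estimate by the factor $t/G$. The entrywise inequality still holds. When $k=1$, the rest of the proof does not use convexity.

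We work on the event of Lemma 6.

**Step 1: a chain of close kernels.** For $a,b\ge0$, let $f(\varphi)=(a\cos^2\varphi+b\sin^2\varphi)^{1/2}$. By Cauchy–Schwarz, $(\sqrt a+\sqrt b)|\sin\varphi\cos\varphi|\le f(\varphi)$, so $f$ is $|\sqrt a-\sqrt b|$-Lipschitz. The path $\cos^2\varphi\,\widehat{\mathsf P}+\sin^2\varphi\,\mathsf P$ is therefore $\mathsf h(\widehat{\mathsf P},\mathsf P)$-Lipschitz in $\mathsf h$. It runs from $\widehat{\mathsf P}$ to $\mathsf P$ over an interval of length less than $2$. Dividing this interval equally gives kernels $\widehat{\mathsf P}=\mathsf P_0,\dots,\mathsf P_k=\mathsf P$ in $\mathcal C$ with
$$n\,\mathsf h^2(\mathsf P_j,\mathsf P_{j+1})\le\frac{4n\Lambda}{k^2m}\le\frac14 .$$
By (1), the $n$-sample laws of consecutive kernels are within $0.71$ in total variation. The $\varepsilon$-accurate learner succeeds with probability $0.99$ under each. We conclude:

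(∗) For every $j<k$ and every reward, some output has both errors at most $\varepsilon$ under both $\mathsf P_j$ and $\mathsf P_{j+1}$.

In particular,
$$\|V^\star_{\widehat{\mathsf P},r'}-V^\star_{\mathsf P,r'}\|_\infty\le2k\varepsilon\quad\text{for every reward }r'.\tag{3}$$
This bounds the training error.

**Step 2: a bonus keeps the policy optimal.** Fix $r$, and let $\widehat\pi$ be optimal for $(\widehat{\mathsf P},r)$. For $\lambda\in[0,\frac12]$, define the reward $r_\lambda(s,a)=r(s,a)/2+\lambda\mathbf 1\{a=\widehat\pi(s)\}$. The maps $\sigma$ are positively homogeneous and commute with adding constants, so
$$V^{\widehat\pi}_{\mathsf Q,r_\lambda}=\tfrac12V^{\widehat\pi}_{\mathsf Q,r}+\lambda H\quad\text{for every kernel }\mathsf Q.\tag{4}$$
For $a\ne\widehat\pi(s)$, define the advantage
$$A_{j,\lambda}(s,a)=r_\lambda(s,a)+\gamma\sigma^{s,a}_{\mathsf P_j}\big(V^{\widehat\pi}_{\mathsf P_j,r_\lambda}\big)-V^{\widehat\pi}_{\mathsf P_j,r_\lambda}(s).$$
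By (4), $A_{j,\lambda}=A_{j,0}-\lambda$. We claim that $A_{j,0}\le3j\varepsilon$ for $0\le j\le k$.

The claim holds for $j=0$ because $\widehat\pi$ is optimal for $\widehat{\mathsf P}$. Assume it for some $j<k$, and take $\lambda=(3j+2)\varepsilon\le\frac12$. Then $A_{j,\lambda}\le-2\varepsilon$. So $\widehat\pi$ is optimal for $(\mathsf P_j,r_\lambda)$, and every other deterministic policy loses at least $2\varepsilon$ at a state where it deviates. The policy in (∗) must therefore be $\widehat\pi$. Thus $\widehat\pi$ loses at most $\varepsilon$ under $(\mathsf P_{j+1},r_\lambda)$, and monotonicity of $\sigma$ gives
$$A_{j+1,\lambda}(s,a)\le V^\star_{\mathsf P_{j+1},r_\lambda}(s)-V^{\widehat\pi}_{\mathsf P_{j+1},r_\lambda}(s)\le\varepsilon .$$
Hence $A_{j+1,0}\le\lambda+\varepsilon=3(j+1)\varepsilon$.

**Step 3: conclusion.** Since $3k\varepsilon\le\frac12$, the policy $\widehat\pi$ is optimal for $r_{1/2}$ under both $\widehat{\mathsf P}$ and $\mathsf P$. By (3) and (4), $\|V^{\widehat\pi}_{\widehat{\mathsf P},r}-V^{\widehat\pi}_{\mathsf P,r}\|_\infty\le4k\varepsilon$. As $V^{\widehat\pi}_{\widehat{\mathsf P},r}=V^\star_{\widehat{\mathsf P},r}$, another use of (3) bounds the evaluation error by $6k\varepsilon$. ∎

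### B.2 Proof of Theorem 2

**Environment.** Put $\lambda=K\mu\le\frac14$, $b=K\varepsilon/(4H)\le1/K$ and $\rho=\mu b$. There are four kinds of state.

- The *hub* $o$ stays put with probability $1-\lambda$, and otherwise moves to a uniform site.
- Each *site* $i\in[d]$ stays put with probability $1-\lambda-\mu$, moves to $o$ with probability $\lambda$, and moves to the leaf $(i,\pm)$ with probability $\mu(1\pm bx_i)/2$.
- The *leaves* are absorbing.
- Each site has four *probes*. A probe has two actions: *stop* is a self-loop, and *go* moves to the site.

Only probes have more than one action, and only the rows of the sites are uncertain. Call this kernel $\mathsf P_x$. We use just two properties of $\mathcal C$: it contains $\mathsf P_x$ for all $x\in\{\pm1\}^d$, and its site rows are within total variation $\rho$ of those of $\mathsf P_0$. With source $\mathsf P_0$, both hold for the following constraints.

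- *Distance:* radius $\rho$.
- *Density:* cap $1+b$ at the two leaves and $1$ elsewhere.
- *Moment:* indicator features, with tolerance $\rho/2$ at the two leaves and $0$ elsewhere.

For *LDS*, let $\tanh\theta_0=b$. Give the leaves weights $\mu e^{\pm\theta_i}/(2\cosh\theta_0)$ with $|\theta_i|\le\theta_0$, keep the other two weights, and normalize. The source is $\theta=0$, and $\theta_i=\pm\theta_0$ gives $x_i=\pm1$. The weights are within $\rho$ of the row of $\mathsf P_0$ in $\ell_1$, and normalization at most doubles this distance.

Define
$$\tau=\frac H{1+\gamma+\gamma K},\qquad\alpha=\frac{\gamma K}{1+\gamma+\gamma K},\qquad\alpha_0=\frac{\gamma K}{1+\gamma K},\qquad G=\frac{\gamma\tau}{1-\alpha\alpha_0}.$$
Since $1-\alpha\le1-\alpha\alpha_0\le2(1-\alpha)$ and $\gamma\tau/(1-\alpha)=\gamma H/(1+\gamma)$, we have $H/5\le G\le H/2$. Also $\gamma\tau\le H/K$ and $1-\alpha_0\ge1/(2K)$. A bar denotes an average over sites.

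**Part 1.** Fix $\mathsf P\in\mathcal C$ and $r$. Let $V=V^\star_{\mathsf P,r}$, $V_0=V^\star_{\mathsf P_0,r}$ and $E=V-V_0$. Put $g_i=(\mathsf P^i-\mathsf P_0^i)\cdot V$. Then $|g_i|\le\rho H=b$, and contraction gives $\|E\|_\infty\le bH$. The vector $E$ vanishes on the leaves. Subtracting the two Bellman equations gives
$$E(o)=\alpha_0\bar E,\qquad E(i)=\alpha E(o)+\gamma\tau g_i .$$
Therefore $E(o)=\alpha_0G\bar g$ and $|E(i)-\alpha E(o)|\le bH/K$. It is enough to estimate the single number $\bar g$.

Let $\widehat g$ be the average of $V_0(s')-\mathsf P_0^i\cdot V_0$ over all $nd$ samples $s'$ from the sites $i$. Its bias is at most $2\rho\|E\|_\infty\le2b^2\le2b/K$. A sample leaves its site with probability at most $\lambda+\mu+\rho\le3K\mu$, so each term has variance at most $3KH$. Suppose that
$$nd\ge75K^3H/b^2=1200KH^3/\varepsilon^2.$$
Chebyshev's inequality then gives $|\widehat g-\bar g|\le4b/K$ with probability at least $0.99$.

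Set $\widehat V(o)=V_0(o)+\alpha_0G\widehat g$ and $\widehat V(i)=V_0(i)+\alpha\alpha_0G\widehat g$, and use the exact values at the leaves. At a probe $p$ of site $i$, take the larger of $Hr(p,\text{stop})$ and $r(p,\text{go})+\gamma\widehat V(i)$, and choose the corresponding action. On the above event, the training error is at most $3bH/K$.

Let $L_p$ be the largest loss of this policy at a probe, and $L_c$ the largest at the hub or a site. Then $L_p\le3bH/K+L_c$. A site moves to a probe with probability at most $\rho$, so $L_c\le\gamma(L_c+\rho L_p)$, which gives $L_c\le bL_p$. Hence $L_c\le L_p\le4bH/K=\varepsilon$.

**Part 2.** For $y\in\{\pm1\}^d$, let the reward $r_y$ be $1$ at the leaves $(i,y_i)$. Let it be $0$ at the other leaves, the hub, the sites and the go actions. For a sign $\varsigma$, every site has the value
$$v_\varsigma=G(1+\varsigma b)/2$$
under the kernel $\mathsf P_{\varsigma y}$. Put $\zeta=2\kappa\varepsilon=bH/20\le bG/4$. Give the four probes of each site the stop rewards $\mu\gamma t$ for $t\in\{v_+\pm\zeta,\ v_-\pm\zeta\}\subset[0,H]$.

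*Success forces accurate site values.* By (B3), go can be greedy at a probe only if $\widehat V(i)\ge t$, and stop only if $\widehat V(i)\le t$. For $t=v_\varsigma\pm\zeta$, the wrong action loses $\gamma\zeta>\kappa\varepsilon$. So a run on $(\mathsf P_{\varsigma y},r_y)$ with evaluation error at most $\kappa\varepsilon$ satisfies
$$|\widehat V(i)-v_\varsigma|\le\zeta\quad\text{for all sites }i.\tag{5}$$
In such a run $\widehat V$ takes values in $[0,H]$, and the two leaves of each site have the values $0$ and $H$.

*Two successful runs must differ at many sites.* Consider a successful run with $\varsigma=+$ and one with $\varsigma=-$, and let $W=\widehat V^+-\widehat V^-$. By (5),
$$bG/2\le W(i)\le3bG/2,\qquad\text{so}\qquad0<W(i)\le3\bar W .$$
By (B3), $W(o)=\alpha_0\bar W$. Say that a site *agrees* if its backup and the rewards of its two leaves are the same in both runs.

Let $i$ agree. Let $V'$ equal $\widehat V^+$ on $\{i,o,(i,\pm)\}$ and $\widehat V^-$ elsewhere. Then $V'$ has minimum $0$ and maximum $H$, and $V'\le\widehat V^-+\max\{W(i),W(o)\}$. By (B2) and (B1),
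$$W(i)=\gamma\big(T^i(V')-T^i(\widehat V^-)\big)\le\gamma\max\{W(i),W(o)\}.$$
Since $W(i)>0$, this forces $W(i)\le W(o)$. If a fraction $\beta$ of the sites do not agree, averaging gives $\bar W\le\alpha_0\bar W+3\beta\bar W$. Thus
$$\beta\ge(1-\alpha_0)/3\ge1/(6K).\tag{6}$$

*A coupling in which few sites differ.* Let $\omega$ be the total variation distance between the $n$-sample laws of one site for $x_i=1$ and $x_i=-1$. By (1), $\omega^2\le2n\mu(1-\sqrt{1-b^2})\le2n\mu b^2$. We couple two runs, with the same seed, so that $\mathbb E\beta\le\omega$.

For a row-wise method, take $y=(1,\dots,1)$ in both runs and couple the samples of each site maximally. A site agrees whenever its samples coincide. For Remark 2, couple each group maximally instead, which replaces $n$ by $gn$ in the bound on $\omega$.

For a reward-blind method, draw $x$ uniformly and draw the data $Y$ from $\mathsf P_x$. Given $Y$, the $x_i$ are independent. Draw $x'$ from the same posterior, coupling $-x'_i$ maximally with $x_i$, independently over $i$. The first run uses $(\mathsf P_x,r_x)$ and the second uses $(\mathsf P_{x'},r_{-x'})$, both with the data $Y$. Each run has the correct law, because $(x',Y)$ is distributed as $(x,Y)$. All backups coincide, and site $i$ agrees unless $x_i\ne-x'_i$. This event has probability $\mathbb E\,|\mathbb E[x_i\mid Y]|=\omega$.

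In either case both runs succeed with probability at least $0.98$, so (6) gives $\omega\ge1/(12K)$. Hence
$$n\ge\frac H{288K^2b^2}=\frac{H^3}{18K^4\varepsilon^2}.\qquad∎$$

### B.3 Proof of Theorem 3

In the remaining environments, every state has the action *go*. One state $s_0$ also has the action *stop*, a known self-loop. Let $J_{\mathsf Q}(w)$ be the value at $s_0$ of always playing go, under the kernel $\mathsf Q$ and the state reward $w$. It is linear in $w$.

A learner that estimates the go value at $s_0$ within $\varepsilon$, and compares the estimate with $Hr(s_0,\text{stop})$, has evaluation error at most $\varepsilon$. The first lemma is a converse for pipelines.

**Lemma 7.** *Let a pipeline be $\varepsilon$-optimal, with $\varepsilon\le H/8$. Let $\mathsf Q$ be the lexicographically smallest kernel in its sets. Then for each $\mathsf P\in\mathcal C$ and $w\in[-1,1]^{\mathcal S}$,*
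$$\mathbb P\big(|J_{\mathsf Q}(w)-J_{\mathsf P}(w)|>8\varepsilon\big)\le0.02 .$$

*Proof.* Give go the rewards $r=\frac12+\frac w4$. Give stop the reward $\mu t$, where $t=J_{\mathsf P}(r)-2\varepsilon\in[0,H]$. Stopping loses $2\varepsilon$, so the pipeline plays go with probability at least $0.99$. In that case its robust value at $s_0$ is at least $t$ and at most $J_{\mathsf Q}(r)$. Constant rewards have the same value under all kernels, so $J_{\mathsf Q}(w)\ge J_{\mathsf P}(w)-8\varepsilon$. Since $\mathsf Q$ does not depend on the reward, the same argument for $-w$ completes the proof. ∎

**Lemma 8.** *Let $u\in\{\pm1\}^D$ be random, with $D\ge25$. Let $Y$ be an observation with $\mathbb E\,\|\mathbb E[uu^\top\mid Y]\|_{\rm op}\le3$, and let $\ell=\ell(Y)\in\mathbb R^D$. Let $\xi$ be an independent uniform sign vector, and let $\Gamma,\zeta>0$. Suppose that*
$$\mathbb P\big(|\ell\cdot w-\Gamma\langle u,w\rangle|>\zeta\big)\le0.04$$
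*both for $w=u$ and for $w=\xi$. Then $\Gamma\le9\zeta$.*

*Proof.* Assume $\Gamma>\zeta$, and put $A=2\zeta+\Gamma/5$. Apply (2) to $z=\ell-\Gamma u/D$. With probability at least $0.74$, both $\|\ell\|_2\le A$ and $\ell\cdot u\ge\Gamma-\zeta$ hold. Conditioning on $Y$,
$$0.74\,(\Gamma-\zeta)^2\le\mathbb E\big[(\ell\cdot u)^2\mathbf 1\{\|\ell\|_2\le A\}\big]\le3A^2 .$$
So $\Gamma-\zeta\le2.02(2\zeta+\Gamma/5)$, which gives the claim. ∎

The next lemma combines the standard Gilbert–Varshamov and Johnson arguments.

**Lemma 9.** *For $\theta\in(0,\frac12]$ there is $c_\theta>0$ such that the following holds for all large integers $t$. Put $\nu=\theta^3/2$, $L=\lceil4t/\nu^2\rceil$ and $j=\lfloor c_\theta t\rfloor$. There are vectors $x_v,u_v\in\{\pm1\}^L$, indexed by $v\in\mathbb F_2^t$, such that:*

1. *For uniform $v$, any $j$ coordinates of $(x_v,u_v)$ are independent uniform signs.*
2. *For each $w\in[-1,1]^L$, the list $\mathcal I(w)=\{v:|\langle w,u_v\rangle|>\theta\}$ has at most $2/\theta^2$ elements.*
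3. *For each such $w$ there is $a(w)$ with $\|a(w)\|_\infty\le2/\theta^2$ and $|\langle w,u_v\rangle-\langle a(w),x_v\rangle|\le2\theta$ for all $v$.*

*Proof.* Take a uniform matrix $F\in\mathbb F_2^{2L\times t}$, and set $(x_v,u_v)=(-1)^{Fv}$. Some nonempty set of at most $j$ rows sums to zero with probability at most $(2eL/j)^j2^{-t}$. This is at most $2^{-t/2}$ when $c_\theta$ is small. By Hoeffding's inequality and a union bound over nonzero differences,
$$|\langle x_v,x_{v'}\rangle|\le\nu\quad\text{and}\quad|\langle u_v,u_{v'}\rangle|\le\nu\qquad\text{for all }v\ne v',$$
except with probability $4\cdot2^te^{-2t}$. Fix an $F$ that avoids both bad events. Part 1 follows.

Let $I=|\mathcal I(w)|$. With suitable signs, Cauchy–Schwarz gives
$$I\theta\le\Big\langle w,\sum_{v\in\mathcal I(w)}\pm u_v\Big\rangle\le\sqrt{I+I^2\nu}.$$
Thus $I\le1/(\theta^2-\nu)\le2/\theta^2$. Finally, put $a(w)=\sum_{v\in\mathcal I(w)}\langle w,u_v\rangle x_v$. Then $\langle a(w),x_v\rangle$ is within $I\nu\le\theta$ of $\langle w,u_v\rangle\mathbf 1\{v\in\mathcal I(w)\}$, which proves part 3. ∎

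For both parts of the theorem, take $\theta=1/(1000\kappa)$ and $\zeta=8\kappa\varepsilon$. Unused states are isolated and absorbing.

**Part (a): environment.** Choose $t=O(\log S)$ with $2^{j-1}\ge100S$. Put $B=\lfloor(S-1)/(4L)\rfloor$, $D=BL$ and $\eta=\varepsilon/(2\theta H)$, and assume $\varepsilon\le\theta H$. For each $i\in[D]$ there are two *signal states* $(i,\pm)$, which return to $s_0$, and two absorbing *leaves* $[i,\pm]$. The only uncertain row is that of go at $s_0$:
$$(i,\pm):\ \frac{\eta(1\pm x_i)}{2D},\qquad[i,\pm]:\ \frac{\mu(1\pm\eta u_i)}{2D},\qquad s_0:\ 1-\eta-\mu .$$
Split $[D]$ into $B$ blocks of length $L$. The side information says that each block of $(x,u)$ lies in $\operatorname{conv}\{\pm(x_v,u_v):v\in\mathbb F_2^t\}$. The feasible rows form a polytope that is symmetric about the source $x=u=0$, so they are described by Moment constraints.

Solving the Bellman equation gives
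$$J_{\mathsf P}(r)=J_{\mathsf P_{\rm s}}(r)+\Gamma\big(\langle x,w'\rangle+\langle u,w\rangle\big),\qquad\Gamma=\frac{\gamma\eta H}{1+\gamma+\gamma\eta}\in\Big[\frac{\eta H}4,\frac{\eta H}2\Big],$$
where $w'_i=(r(i,+)-r(i,-))/2$ and $w_i=(r[i,+]-r[i,-])/2$.

**Part (a): learner.** Form $a$ from $w$ block by block, using Lemma 9. By linearity, $|\langle u,w\rangle-\langle x,a\rangle|\le2\theta$ throughout $\mathcal C$. Score a sample as $\pm(w'_i+a_i)/\eta$ if it is $(i,\pm)$, and as $0$ otherwise. The score has mean $\langle x,w'+a\rangle$ and variance at most $9/(\theta^4\eta)$.

For $n\ge900/(\theta^6\eta)=1800H/(\theta^5\varepsilon)$, the average score is within $\theta$ of its mean with probability at least $0.99$. This determines $J_{\mathsf P}(r)$ within $3\theta\Gamma\le\varepsilon$. Every optimal value is a known $1$-Lipschitz function of $J_{\mathsf P}(r)$, so the learner is $\varepsilon$-accurate.

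**Part (a): lower bound.** Let each block be $(x_v,u_v)$ for an independent uniform $v$. Suppose that a pipeline is $\kappa\varepsilon$-optimal with
$$n\le\min\Big\{\frac{B(j-1)}{2e\eta},\ \frac H{5000\eta^2}\Big\}.\tag{7}$$
Consider rewards equal to $\pm w_i$ at $[i,\pm]$ and $0$ elsewhere. For these, $J_{\mathsf P}=\Gamma\langle u,w\rangle$, while $J_{\mathsf Q}=\ell\cdot w$ for a data-dependent vector $\ell$.

We modify the data in two ways. First, replace the sign of each sampled leaf by a fair coin. By Pinsker's inequality, this changes the law by at most $\sqrt{n\mu\eta^2/2}\le0.01$. Second, if some block receives at least $j-1$ signal samples, erase the data and set $\ell=0$. This event is independent of $(x,u)$, and its probability is at most
$$B\Big(\frac{en\eta}{B(j-1)}\Big)^{j-1}\le B\,2^{-(j-1)}\le0.01 .$$
Let $Y$ consist of the modified data and the seed, and compute $\ell$ from $Y$. Then $Y$ reveals at most $j-2$ coordinates of $x$ in each block, at positions independent of $(x,u)$. By Lemma 9, $\mathbb E[uu^\top\mid Y]$ is the identity.

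Lemma 7 and the two modifications give failure probability at most $0.04$, so Lemma 8 yields $\Gamma\le9\zeta$. But $9\zeta=0.144\,\eta H<\Gamma$. Hence (7) is false. Since $B(j-1)$ is of order $S$, part (a) follows.

**Part (b): environment.** Let $M=2^t$ be the largest power of two with $2M^2\le S$. From $s_0$, go leads to a uniform *block state* $k\in[M]$. Under the source, $k$ leads to a uniform *middle state* $(k,v)$, with $v\in\mathbb F_2^t$. That state leads to the absorbing leaf $[k,i,\pm]$, for $i\in[L]$, with probability $(1\pm u_{v,i})/(2L)$.

Only the rows of the block states are uncertain. The side information is either the total variation radius $\rho=2/M$ or the density cap $M/(M-1)$, which implies that radius. Assume $H\ge1/\theta$ and $M\ge8/\theta$, and put $\varepsilon=10\theta H/M$.

**Part (b): learner.** Let $V$ and $V_0$ be the value vectors of always playing go under the target and the source. They agree on middle states and leaves, and $\|V-V_0\|_\infty\le\rho H$. Also
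$$V(s_0)-V_0(s_0)=\frac{\gamma^2}M\sum_k(\mathsf P^k-\mathsf P_{\rm s}^k)\cdot V .$$
Replacing $V$ by $V_0$ on the right costs at most $2\rho^2H\le\theta H/M$.

We can write $V_0(k,v)=r(k,v)+b_k+\gamma H\langle w_k,u_v\rangle$, with known $b_k\in[0,H]$ and $w_k\in[-1,1]^L$. On the set $F_k=\{(k,v):v\notin\mathcal I(w_k)\}$ we have $|V_0-b_k|\le1+\theta H\le2\theta H$. So replacing $V_0$ by $f_k=(V_0-b_k)\mathbf 1_{F_k^c}$ costs at most $4\rho\theta H=8\theta H/M$.

Estimate $\mathsf P^k\cdot f_k$ by its sample mean. Since $\mathsf P^k(F_k^c)\le2/(\theta^2M)+\rho\le3/(\theta^2M)$, each of the $nM$ samples has variance at most $3H^2/(\theta^2M)$. For $n\ge300/\theta^4$, the pooled error is at most $\theta H/M$ with probability at least $0.99$. The total error is then at most $\varepsilon$.

**Part (b): lower bound.** Choose independent uniform $v_k$, and let row $k$ be uniform on $\{(k,v):v\ne v_k\}$. This kernel satisfies both constraints. Let $u$ be the concatenation of the vectors $-u_{v_k}$. Since $\sum_vu_v=0$, the leaf rewards $\pm w_{k,i}$ give $J_{\mathsf P}=\Gamma\langle u,w\rangle$, where $\Gamma=\gamma^3H/(M-1)$.

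Suppose that $n\le M/(4L)$. Let $O_k$ be the set of indices sampled from row $k$. Given the data $Y$, the $v_k$ are independent, and $v_k$ is uniform on the complement of $O_k$. This complement has at least $M/2$ elements. By part 1 of Lemma 9,
$$\mathbb E[uu^\top\mid Y]\preceq2I+\bar u\bar u^\top,\qquad\text{where}\quad\bar u_k=\frac1{M-|O_k|}\sum_{v\in O_k}u_v$$
is the $k$-th block of $\bar u=\mathbb E[u\mid Y]$.

Averaged over $v_k$, the set $O_k$ is uniform given its size. For a uniform pair of distinct indices, $\mathbb E[u_v\cdot u_{v'}]=-L/(M-1)<0$. Therefore $\mathbb E\|\bar u\|_2^2\le M\cdot4nL/M^2\le1$.

For a $\kappa\varepsilon$-optimal pipeline, Lemmas 7 and 8 now give $\Gamma\le9\zeta=0.72H/M$. This is false because $\gamma\ge0.999$. Hence $n>M/(4L)$, which is of order $\sqrt S/\log S$. ∎

### B.4 Proof of Theorem 4

**Environment.** From $s_0$, go leads to the state $(i,\pm)$, for $i\in[d]$, with probability $(1\pm x_i)/(2d)$. Both states $(i,\pm)$ lead deterministically to an absorbing leaf $[i]$. The side information says that each pair $\{(i,+),(i,-)\}$ has probability $1/d$, that is, $x\in[-1,1]^d$.

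**Learner.** We have $J_{\mathsf P}(r)=J_{\mathsf P_{\rm s}}(r)+\gamma\langle x,w\rangle$, where the source is $x=0$ and $w_i=(r(i,+)-r(i,-))/2$. Score the sample $(i,\pm)$ as $\pm w_i$. By Hoeffding's inequality, the average score is within $2/\sqrt n$ of $\langle x,w\rangle$ with probability at least $0.99$. The values at all other states are known.

**Lower bound.** Let a pipeline be $(1/50)$-optimal with $m\le d/4$ samples. Put $\zeta=8/50$, and draw $x$ uniformly from $\{\pm1\}^d$. Let $q$ be the go row at $s_0$ of the kernel $\mathsf Q$ in Lemma 7. Put $p(s)=q(s)/(1-\gamma q(s_0))$ and $p_i=p(i,+)+p(i,-)+p([i])$.

First, give the reward $\xi_i$ to all three states with index $i$, and $0$ to $s_0$. Then $J_{\mathsf Q}-J_{\mathsf P}=\gamma H\sum_i(p_i-1/d)\xi_i$. By Lemma 7 and (2), with probability at least $0.89$,
$$\gamma H\Big(\sum_i(p_i-1/d)^2\Big)^{1/2}\le2\zeta .$$

Second, give the reward $\pm x_i$ to $(i,\pm)$ and $0$ to all other states. Then $J_{\mathsf P}=\gamma$, so with probability at least $0.98$,
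$$\gamma\sum_ix_i\big(p(i,+)-p(i,-)\big)\ge\gamma-\zeta .$$

Let $O$ be the set of sampled indices. Given the data, the signs $x_i$ with $i\notin O$ are independent and uniform. Their total contribution to the last sum is therefore nonpositive with probability at least $\frac12$. The three events intersect, and on their intersection Cauchy–Schwarz gives
$$\gamma-\zeta\le\gamma\sum_{i\in O}p_i\le\frac{\gamma m}d+\frac{2\zeta\sqrt m}H\le\frac\gamma4+\zeta .$$
Thus $\zeta\ge3\gamma/8\ge3/16$, which contradicts $\zeta=8/50$. ∎

### B.5 Proof of Corollary 5

Take $\delta=0.01$ in Theorem 1. We have $k=1$ once $m\ge16n\Lambda$, which holds for some $m=O(dn\log(2dn|\mathcal Z|))$.

For decoupled Bellman methods, use the Moment problem of Theorem 2, with $\varepsilon\le1/6$ small enough that $H^3/(d\varepsilon^2)\ge1$. For pipelines, use Theorem 3(a) with $S=d$ and $\varepsilon\le\min\{1/6,\ cH,\ H^2/S\}$. In each case the ratio of the lower bound to the learner's sample size is $\Omega(d)$. ∎
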